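# Speed Limits for Learning Positive Functions with Pseudo Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo mirror descent estimates Poisson intensities and Hawkes triggering functions without projections. Under Polyak-Łojasiewicz and alignment conditions, its excess risk after $k$ steps is $\mathcal O(1/k)$. We determine how much of this rate survives in nonparametric problems, for the last iterate of a run that uses a fixed kernel and one independent sample path per step. For a class of mirror maps containing the entropy, we prove two almost sure lower bounds. They apply to each continuous nonzero target and to every step-size rule, even an adaptive rule that knows the target. If the kernel is universal, no rate $\mathcal O(k^{-\alpha})$ with $\alpha>2/3$ is possible. If the target vanishes at a single point, no kernel gives $\alpha>1/2$. Both exponents are sharp for Poisson processes with the entropic mirror map. In that setting we also find the optimal exponent for every kernel and every continuous intensity with a zero.

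## 1 Introduction

The intensity of a point process must be nonnegative, and enforcing this constraint in a function space is expensive. Yang et al. [2019] avoid the expense by combining a positivity-preserving mirror map with a kernel embedding of the gradient. Their Theorem 6 gives the last iterate an expected excess risk of $\mathcal O(1/k)$, using a step-size schedule that does not depend on the horizon. Its hypotheses include a Polyak-Łojasiewicz inequality and a uniform alignment between the pseudo-gradient and the gradient.

Two features of applications lie beyond these hypotheses. Nonparametric estimation calls for a kernel of infinite rank, and targets have zeros, as in every Hawkes network with a missing edge. One might hope that a finer analysis or better step sizes would recover a rate close to $1/k$. We show that each feature costs a fixed power of $k$.

### 1.1 Last-Iterate Rates: Existing Results

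**Pseudo mirror descent.** Chakraborty et al. [2020] add compression and second-order updates to the method of Yang et al. [2019]. Both papers prove conditional upper bounds, which leave open what rates are possible without the conditions.

**Online kernel regression.** For least squares with polynomially decaying steps, Ying and Pontil [2008] obtain last-iterate exponents up to $1/2$. Guo and Shi [2017] obtain $(2-\gamma)/(3-\gamma)$ for smooth targets when the kernel's eigenvalues are $\gamma$-summable. They ask whether this saturation below $2/3$ is caused by the algorithm or by its analysis. Averaging [Dieuleveut and Bach, 2016] and steps tuned to a known horizon can do better.

**Lower bounds without a known horizon.** Ge et al. [2019] construct least-squares problems on which every stable schedule loses nearly a condition number infinitely often. Logarithmic losses for classes of convex objectives are studied by Jain et al. [2019], Kornowski and Shamir [2026], and Li et al. [2026]. Ou et al. [2026] study almost sure rates under predictable steps. This literature concerns hard instances within a class, so it does not determine what can be achieved on a prescribed likelihood.

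### 1.2 Our Contribution

Our lower bounds hold for each instance separately, almost surely, and for arbitrary predictable steps. They cover the Poisson and Hawkes likelihoods, although the latter is nonconvex in the dual variable, and all mirror maps satisfying Assumption 1.

- One zero of the target limits the exponent to $1/2$, whatever the kernel (Theorem 2).
- A universal kernel limits the exponent to $2/3$, whatever the target. For a Sobolev kernel of order $s$ the limit is $(4s-1)/(6s-1)$ (Theorem 3). These are the exponents at which the bounds of Guo and Shi saturate. In the point-process version of their question, saturation is therefore a property of the algorithm.
- For Poisson processes with the entropic mirror map, all these limits are sharp. When the intensity has a zero, the optimal exponent equals an explicit approximation exponent (Theorems 4 and 5).

For the Sobolev kernel used by Yang et al. [2019], the best Poisson exponent is $3/5$, and it drops to $3/7$ for the intensity $(t-a)^2$. For the Gaussian kernel it drops from $2/3$ to $0$.

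## 2 Lower Bounds for Learning Positive Functions

We treat two models together. In both, the target $x^*:\Omega\to[0,\infty)$ is continuous and not identically zero.

**Poisson processes.** Here $\Omega=[0,1]$, $T=1$ and $\mu=0$. A sample is a Poisson process $N$ with intensity $x^*$. For a function $\varphi$ on $\Omega$, put $[\varphi]_t=\varphi(t)$.

**Hawkes processes.** A sample is a $p$-dimensional Hawkes process on $[0,T]$, where $T>1$, started from an empty history. Its base intensities are positive constants. Its triggering functions are nonnegative and continuous on $[0,1]$, and zero elsewhere. Fix one coordinate, with counting process $N$ and known base intensity $\mu$. Let $\Omega=\{1,\dots,p\}\times[0,1]$, and let $x^*(j,\cdot)$ be the triggering function from coordinate $j$ to the fixed coordinate. Put $[\varphi]_t=\sum\varphi(j,t-t')$, summed over events $(j,t')$ with $0<t-t'\le1$.

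**Excess risk.** A candidate $x$ has intensity $\lambda_x(t)=\mu+[x]_t$, and we write $\lambda^*=\lambda_{x^*}$. The expected negative log-likelihood $f$ satisfies
$$f(x)-f(x^*)=\mathbb E\int_0^T\mathrm{kl}(\lambda^*,\lambda_x)\,dt,\qquad \mathrm{kl}(a,b)=a\log\frac ab-a+b.$$

We consider mirror maps $\Phi$ for which $\nabla\Phi^*$ acts pointwise through a function $h$. For a dual variable $\theta$, write $R(\theta)=f(h(\theta))-f(x^*)$.

**Assumption 1.** *The map $h:\mathbb R\to(0,\infty)$ is an increasing $C^2$ bijection, and $|h''|\le Lh'$ for some constant $L$.*

This is generalized self-concordance in the sense of Bach [2010]. It holds for the entropy, where $h=\exp$, for the softplus function, and for $\Phi(x)=\int(x^2/2-\log x)$. It excludes the pure Itakura-Saito and power maps.

**Assumption 2.** *The kernel $K$ is continuous and positive semidefinite on $\Omega$, with $K(\omega,\omega)\le1$. Moreover, $K(\omega,\omega)x^*(\omega)>0$ for some $\omega$.*

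The bound on $K$ is a normalization. Without the last condition, the iterates would never move on $\{x^*>0\}$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|$. For a finite signed measure $\nu$, the embedding $K\nu\in\mathcal H$ is defined by $\langle K\nu,\varphi\rangle=\nu(\varphi)$. We have $\|\varphi\|_\infty\le\|\varphi\|$ and $\|K\nu\|\le\|\nu\|_{\rm TV}$.

### 2.1 Pseudo-gradients and Step Rules

At $x=h(\theta)$, the gradient with respect to $\theta$ of one sample's negative log-likelihood is the measure
$$G(\varphi)=\int_0^T\frac{[\varphi h'(\theta)]_t}{\lambda_x(t)}\big(\lambda_x(t)\,dt-dN(t)\big).$$
Starting from a deterministic continuous $\theta_0$, pseudo mirror descent performs
$$\theta_k=\theta_{k-1}-\eta_kg_k,\qquad g_k=KG_k,\qquad x_k=h(\theta_k),\tag{1}$$
where $G_k$ is computed at $\theta_{k-1}$ from the $k$-th sample. For $h=\exp$, these are the pseudo-gradients of Yang et al. [2019, Section 3], whose Hawkes kernel is block diagonal.

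Let $(\mathcal F_k)$ be a filtration such that sample $k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. A *step rule* is any sequence of $\mathcal F_{k-1}$-measurable variables $\eta_k>0$. It need not be bounded or monotone, and it may depend on $x^*$. Write $R_k=R(\theta_k)$.

**Definition 1** (Attained exponent). *A step rule attains $\alpha\in(0,1]$* pathwise *if $R_k=\mathcal O(k^{-\alpha})$ with positive probability. It attains $\alpha$* in expectation *if it is deterministic and $\mathbb ER_k=\mathcal O(k^{-\alpha})$.*

If $\alpha$ is not attained pathwise, then $\limsup_k k^\alpha R_k=\infty$ almost surely.

### 2.2 Two Barriers

**Theorem 2** (Targets with zeros). *Under Assumptions 1 and 2, suppose a step rule attains some $\alpha>1/2$, in either sense. Then $x^*>0$ everywhere on $\Omega$, and $h^{-1}(x^*)-\theta_0\in\mathcal H$.*

The proof is in Appendix C. Sampling noise turns large steps into large errors, so the rate $k^{-\alpha}$ forces the steps to be about $k^{-\alpha}$ or smaller on average. Between times $k$ and $2k$, the dual iterate then moves at most $k^{1/2-\alpha+o(1)}$. For $\alpha>1/2$ these distances are summable over dyadic $k$, whereas a zero of the target is infinitely far away in the dual space.

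**Example 1** (Sparse networks). Theorem 2 excludes every $\alpha>1/2$ for a Hawkes coordinate with one present and one absent incoming edge. Each row of the synthetic network in Yang et al. [2019, Appendix L.1] has this pattern.

Recall that $K$ is *universal* if $\mathcal H$ is dense in $C(\Omega)$. Let $W^s$ denote the $\mathcal L_2$-Sobolev space of order $s$ on $\Omega$.

**Theorem 3** (Universal kernels). *Under Assumptions 1 and 2, suppose a step rule attains $\alpha$, in either sense.*

1. *If $K$ is universal, then $\alpha\le2/3$.*
2. *If $\mathcal H\supseteq W^s$ for some $s>1/2$, then $\alpha\le(4s-1)/(6s-1)$.*

The proof is in Appendix D. Observed events contribute point masses to the accumulated gradient. When $\alpha>2/3$, all subsequent drift adds up to an integrable function, which cannot cancel those masses. This applies even when the algorithm starts at $x^*$.

Consequently, the conclusion of Theorem 6 of Yang et al. [2019] cannot be extended to (1) with any universal kernel, or with any target that has a zero.

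## 3 Optimal Exponents for Poisson Intensity Estimation

Throughout this section the model is Poisson, $h=\exp$, and Assumption 2 holds. Let $\alpha^*$ be the supremum of the exponents attained pathwise by some step rule, with $\sup\emptyset=0$.

### 3.1 Positive Intensities

**Theorem 4.** *Suppose $K$ is Hölder continuous and its eigenvalues on $\mathcal L_2$ satisfy $\sum_n\kappa_n^\gamma<\infty$ for some $\gamma\in(0,1)$. Let $x^*=\exp(\theta_0+K\varphi)$ with $\varphi\in\mathcal L_2$, and put $\alpha=(2-\gamma)/(3-\gamma)$. For every $\delta>0$ and all sufficiently small $\eta_1$, the steps $\eta_k=\eta_1k^{-\alpha}$ give $R_k\le k^{-\alpha+o(1)}$ with probability at least $1-\delta$.*

This is a nonlinear, pathwise counterpart of the least-squares bound of Guo and Shi [2017]. The proof is in Appendix F.

### 3.2 Intensities with Zeros

Define
$$\mathcal A(k)=\inf_{u\in\mathcal H}\Big\{R(\theta_0+u)+\frac{\|u\|}{\sqrt k}\Big\},\qquad \beta=\liminf_{k\to\infty}\frac{-\log\mathcal A(k)}{\log k}.$$
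The quantity $\mathcal A(k)$ is the familiar oracle bound for stochastic gradient methods. The next result, proved in Appendix G, shows that its exponent is optimal on each instance limited by Theorem 2.

**Theorem 5.** *Suppose $x^*$ has a zero, or $\log x^*-\theta_0\notin\mathcal H$. Then $\alpha^*=\beta\le1/2$. For $0<\alpha<\beta$, $\delta>0$, and sufficiently small $\eta_1$, the steps $\eta_k=\eta_1k^{-\alpha}$ give $R_k=\mathcal O(k^{-\alpha}\log^4k)$ with probability at least $1-\delta$.*

Let $K_s$ be a normalized kernel whose space is $W^s$, where $s>1/2$.

**Corollary 6.** *For $\theta_0=0$, $\varphi\in\mathcal L_2$ and $a\in(0,1)$, the values of $\alpha^*$ are as follows.*

| Kernel | $x^*=\exp(K\varphi)$ | $x^*(t)=(t-a)^2$ |
|---|---|---|
| $K_s$ | $(4s-1)/(6s-1)$ | $3/(5+2s)$ |
| $(1+\min\{t,t'\})/2$ | $3/5$ | $3/7$ |
| Gaussian | $2/3$ | $0$ |
| $\sum_{n\ge1}2^{-n}K_{1/2+1/n}$ | $1/2$ | $1/2$ |

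The proof is in Appendix H. The last two rows show that the constants $2/3$ and $1/2$ cannot be lowered. The first row shows that a smoother kernel raises the best exponent for positive targets and lowers the exponent at a double zero.

## 4 Conclusion

With a fixed kernel and independent sample paths, the last iterate of pseudo mirror descent has exponent at most $2/3$ when the kernel is universal, and at most $1/2$ when the target has a zero. No step rule removes either barrier under Assumption 1. We proved sharpness for entropic Poisson estimation, and matching Hawkes upper bounds remain open. The lower bounds concern one infinite run. They do not cover averaged outputs, changing kernels, reuse of data, or a separate schedule for each horizon.

# Appendix

Positive constants $c,C$ may change from line to line. We write $a_k\lessapprox b_k$ if $a_k=\mathcal O(k^\epsilon b_k)$ for every $\epsilon>0$, where the implied constant may be random. Conditional expectation given $\mathcal F_{i-1}$ is denoted by $\mathbb E_{i-1}$.

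## A Estimates for One Sample

Fix a continuous $\theta$, and write $x=h(\theta)$, $R=R(\theta)$ and $g=KG$. Split $G=b-\xi$, where
$$b(\varphi)=\int_0^T[\varphi h'(\theta)]_t\Big(1-\frac{\lambda^*}{\lambda_x}\Big)dt,\qquad \xi(\varphi)=\int_0^T\frac{[\varphi h'(\theta)]_t}{\lambda_x}(dN-\lambda^*dt).$$
Let $M$ be one plus the total number of events in the sample. It has all moments, because the event count is dominated by a linear birth process with immigration.

**Lemma 7.** *The following hold, with constants independent of $\theta$.*

1. $\int(\sqrt{\mu+x}-\sqrt{\mu+x^*})^2\le CR$.
2. *The measure $b$ has a density, with $\|b\|_1\le CM(\sqrt R+R)$ and $\|b\|_2\le CM^2\sqrt{(1+\|x\|_\infty)R}$.*
3. *We have $\|\xi\|_{\rm TV}\le CM$, and hence $\|g\|\le CM(1+R)$. For bounded $\varphi$, $\mathbb E\xi(\varphi)=0$ and*
$$c\int\varphi^2\frac{h'(\theta)^2(\mu+x^*)}{(\mu+x)^2}\le\mathbb E\xi(\varphi)^2\le C\|\varphi\|_2^2.$$
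4. *If $u$ is continuous and $\|u-\theta\|_\infty\le1$, then $\mathbb E|b(u-\theta)|\le C(R(\theta)+R(u))$.*

*Proof.* Assumption 1 gives $0<h'\le Lh$. It also shows that $h$ and $h'$ vary by a factor of at most $e^L$ on a unit interval. The sum $[\varphi]_t$ has at most $M$ terms, so
$$\int_0^T[|\varphi|]_t\,dt\le M\|\varphi\|_1,\quad \int_0^T[|\varphi|]_t^2\,dt\le M^2\|\varphi\|_2^2,\quad \frac{|[\varphi h'(\theta)]_t|}{\lambda_x}\le L\min\{\|\varphi\|_\infty,[|\varphi|]_t\}.\tag{2}$$
Also $\lambda^*\le CM$. For every nonnegative Borel function $F$,
$$\mathbb E\int_0^TF([\varphi_1]_t,\dots,[\varphi_n]_t)\,dt\ge c\int_\Omega F(\varphi_1,\dots,\varphi_n).\tag{3}$$
This is immediate in the Poisson model. In the Hawkes model, restrict to $t\in[1,T]$ and to histories with exactly one event before $t$. The density of its type and lag is bounded below on $\Omega$.

Part 1 follows from (3) and $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. It implies
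$$\|x-x^*\|_1\le C(\sqrt R+R),\qquad \|x-x^*\|_2^2\le C(1+\|x\|_\infty)R.$$
By (2), $|b(\varphi)|$ is at most both $LM\|\varphi\|_\infty\|x-x^*\|_1$ and $LM^2\|\varphi\|_2\|x-x^*\|_2$. This proves part 2.

The integrand of $\xi(\varphi)$ is bounded and predictable. Thus $\xi(\varphi)$ is centered, with variance $\mathbb E\int([\varphi h'(\theta)]_t/\lambda_x)^2\lambda^*dt$. Now (2) and (3) give part 3.

For part 4, let $a_t=[|u-\theta|h'(\theta)]_t$ and $\Delta=\sqrt{\mu+h(u)}-\sqrt{\mu+x}$. Pointwise,
$$|u-\theta|h'(\theta)\le e^L|h(u)-x|\le C\sqrt{\mu+x}\,|\Delta|.$$
Cauchy-Schwarz gives $a_t^2\le CM\lambda_x[\Delta^2]_t$. We claim that
$$a_t|1-\lambda^*/\lambda_x|\le a_t^2/\lambda_x+C\,\mathrm{kl}(\lambda^*,\lambda_x).$$
When $\lambda_x\ge\lambda^*/2$, use Young's inequality and $(\lambda_x-\lambda^*)^2/\lambda_x\le6\,\mathrm{kl}(\lambda^*,\lambda_x)$. Otherwise, $a_t\le L\lambda_x$ bounds the left side by $L\lambda^*\le C\,\mathrm{kl}(\lambda^*,\lambda_x)$. Integrating the claim yields $\mathbb E|b(u-\theta)|\le C\|\Delta\|_2^2+CR$. Apply part 1 at $u$ and at $\theta$. ∎

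## B Fast Convergence Forces Small Steps

In Appendices B–D, $k$ ranges over powers of two, and unmarked sums and maxima range over $k<i\le2k$.

### B.1 A Technical Lemma

We use a form of the domination inequality of Lenglart [1977].

**Lemma 8.** *For each $k$, let $(Z_i)_{k\le i\le2k}$ be nonnegative and adapted, with $Z_k=0$. Suppose $\mathbb E_{i-1}Z_i\le Z_{i-1}+Y_i$, where $Y_i\ge0$ is predictable. Almost surely on the event that $\sum Y_i$ grows at most polynomially in $k$,*
$$\max Z_i\lessapprox k^{-2}+\sum Y_i.$$

*Proof.* Let $w_i=Y_{k+1}+\dots+Y_i$ and $q(w)=(k^{-2}+w)\log^2(e+k^2w)$. Since $q$ increases,
$$\frac{Z_i}{q(w_i)}+\int_{w_i}^\infty\frac{dw}{q(w)}$$
is a nonnegative supermartingale. Its initial value is an absolute constant, so its maximum exceeds $\log^2k$ with probability at most $C/\log^2k$. Apply the Borel-Cantelli lemma along powers of two. ∎

The lemma applies in particular to sums of nonnegative variables and to squared martingales.

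### B.2 The Step-Size Bound

Suppose $\alpha$ is attained. Let $E=\{R_n=\mathcal O(n^{-\alpha})\}$ in the pathwise case, and let $E$ be the whole probability space in the other case. Put
$$r=k^{-\alpha},\qquad S=\sum\eta_i,\qquad V=\sum\eta_i^2.$$
The principle that small error constrains step sizes also underlies the least-squares lower bound of Ge et al. [2019].

**Lemma 9.** *Almost surely on $E$,*
$$R_k\lessapprox r,\qquad \sum\eta_iR_{i-1}\lessapprox rS,\qquad V\lessapprox kr^2,\qquad S\lessapprox kr.$$

*Proof.* First, almost surely on $E$,
$$R_k\lessapprox r,\qquad\sum\eta_iR_{i-1}\lessapprox rS,\qquad\sum\eta_i^2R_{i-1}\lessapprox rV.\tag{4}$$
This is immediate in the pathwise case. In the other case the steps are deterministic, so it follows from Markov's inequality and Borel-Cantelli.

**The noise is nondegenerate.** Choose a closed interval $U\subset\Omega$ of positive length such that $x^*\ge c$ on $U$ and $K\ge c$ on $U\times U$. Set $\theta^*=h^{-1}(x^*)$ on $U$, and define
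$$\psi(z)=\frac{z^2}{1+z^2},\qquad\Psi(\theta)=\int_U\psi(\theta-\theta^*).$$
The function $\sqrt{\mu+h}$ has positive derivative, and $\theta^*$ is bounded on $U$. Lemma 7(1) therefore gives $\Psi\le CR$.

If $R\le\rho$ for a small constant $\rho$, then $|\theta-\theta^*|\le1$ on at least half of $U$. Lemma 7(3) with $\varphi=K(\omega,\cdot)$ gives $\mathbb E(K\xi)(\omega)^2\ge c$ for $\omega\in U$, while $\mathbb E\|Kb\|^2\le C\rho$. After decreasing $\rho$, we obtain
$$\mathbb E\int_Ug^2\ge c,\qquad\mathbb E\|g\|^4\le C\qquad\text{whenever }R\le\rho.\tag{5}$$

**Single steps.** Truncating $g$ at a large constant in (5) gives $\mathbb E\int_U\min\{g^2,1\}\ge c$. This integral is at most one, so it exceeds $c/2$ with probability at least $c/2$. Moreover,
$$\min\{\eta_i^2,1\}\int_U\min\{g_i^2,1\}\le4\Psi(\theta_{i-1})+4\Psi(\theta_i).$$
Hence, on $\{R_{i-1}\le\rho\}$, the inequality
$$\min\{\eta_i^2,1\}\le C(R_{i-1}+R_i)\tag{6}$$
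has conditional probability at least $c$.

When $\alpha$ is attained in expectation, it follows that $\eta_i^2=\mathcal O(i^{-\alpha})$. In the pathwise case, fix $\alpha'\in(0,\alpha)$. If the predictable events $\{R_{i-1}\le\rho,\ \eta_i^2\ge i^{-\alpha'}\}$ occur infinitely often, then almost surely they occur together with (6) infinitely often, by the conditional Borel-Cantelli lemma. That is impossible on $E$. In both cases, therefore,
$$\max\eta_i^2\lessapprox r.\tag{7}$$

**A block of steps.** Let $\Delta_i=\Psi(\theta_i)-\Psi(\theta_{i-1})$. We have $|\psi'(z)|\le C\min\{|z|,1\}$ and
$$|\psi(z-v)-\psi(z)+\psi'(z)v-v^2|\le C\big(\min\{|z|,1\}v^2+|v|^3\big).$$
Also $\int_U\min\{|\theta-\theta^*|,1\}\le C\sqrt R$, and $\|\mathbb Eg\|\le C\sqrt R$ when $R\le1$. Call $i$ *regular* if $R_{i-1}\le\rho$ and $\eta_i\le\rho$. For sufficiently small $\rho$, these estimates and (5) give, at regular indices,
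$$\mathbb E_{i-1}\Delta_i\ge c\eta_i^2-C\eta_iR_{i-1},\qquad \mathbb E_{i-1}\Delta_i^2\le C(\eta_i^2R_{i-1}+\eta_i^4).$$
By Lemma 8, (4) and (7),
$$\Big|\sum_{i\text{ regular}}(\Delta_i-\mathbb E_{i-1}\Delta_i)\Big|\lessapprox k^{-1}+\sqrt{rV}.$$

For large $k$, every other index has $R_{i-1}>\rho\ge\eta_i$. At such an index, $\eta_i^2\le\eta_iR_{i-1}$. Since $\psi$ is Lipschitz, we also have $\mathbb E_{i-1}|\Delta_i|\le C\eta_iR_{i-1}$. By Lemma 8, the sum of $|\Delta_i|$ over these indices is $\lessapprox k^{-2}+rS$.

Finally, $\sum\Delta_i\le\Psi(\theta_{2k})\lessapprox r$. Combining the estimates,
$$V\lessapprox r+rS+\sqrt{rV}+k^{-1}.$$
Since $S\le\sqrt{kV}$ and $k^{-1}\le r\le kr^2$, we conclude that $V\lessapprox kr^2$ and $S\lessapprox kr$. ∎

## C Proof of Theorem 2

The following lemma contains the theorem, since $\mathbb P(E)>0$.

**Lemma 10.** *If $\alpha>1/2$ is attained, then $x^*>0$ and $\theta^*=h^{-1}(x^*)\in\theta_0+\mathcal H$. Almost surely on $E$, $\|\theta_n-\theta^*\|^2\lessapprox n^{1-2\alpha}$ along all integers $n$.*

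*Proof.* Let $\chi(v)=\int_0^v(1-w)_+dw$ and $Z_i=\chi(\|\theta_i-\theta_k\|^2)$. By concavity,
$$Z_i\le Z_{i-1}+\big(1-\|\theta_{i-1}-\theta_k\|^2\big)_+\big(2\eta_iG_i(\theta_k-\theta_{i-1})+\eta_i^2\|g_i\|^2\big).$$
The first factor vanishes unless $\|\theta_{i-1}-\theta_k\|_\infty\le1$. When $R_{i-1}\le1$, parts 3 and 4 of Lemma 7 therefore give
$$\mathbb E_{i-1}Z_i\le Z_{i-1}+C\eta_i(R_{i-1}+R_k)+C\eta_i^2.\tag{8}$$
When $R_{i-1}>1$, (8) holds because $u\mapsto\chi(\|u\|^2)$ is Lipschitz and $\mathbb E_{i-1}\|g_i\|\le CR_{i-1}$.

Lemmas 8 and 9 give $\max Z_i\lessapprox k^{1-2\alpha}$, which tends to zero. Since $\chi(v)\ge\min\{v,1\}/2$, we obtain
$$\max\|\theta_i-\theta_k\|\lessapprox k^{1/2-\alpha}.$$
Summing over blocks shows that $\theta_n-\theta_0$ converges in $\mathcal H$ at the stated rate. In particular, $\theta_n$ converges uniformly to a continuous function $\theta_\infty$. Since $R_k\to0$, Lemma 7(1) gives $h(\theta_\infty)=x^*$ almost everywhere, and hence everywhere. ∎

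## D Proof of Theorem 3

Suppose the asserted bound fails. In part 2, decrease $\alpha$ if necessary so that $(4s-1)/(6s-1)<\alpha<2/3$. In both parts $\alpha>1/2$, so Lemma 10 applies, and Lemma 9 gives $\sum_{i\ge1}\eta_i^2<\infty$ almost surely on $E$.

Shrink $E$, keeping its probability positive, so that this sum is at most a constant $B$ on $E$. The predictable steps $\tilde\eta_i=\eta_i\mathbf 1\{\sum_{j\le i}\eta_j^2\le B\}$ agree with $\eta_i$ on $E$. Define
$$X_n=\sum_{i\le n}\tilde\eta_i\xi_i,\qquad D_n=\sum_{i\le n}\eta_ib_i,\qquad v_n=\mathbb E\sum_{i>n}\tilde\eta_i^2.$$
Then $v_n\to0$. By Lemma 7(3), for bounded $\varphi$ the martingale $X_n(\varphi)$ converges almost surely to a limit $X(\varphi)$, and
$$\mathbb E(X-X_n)(\varphi)^2\le Cv_n\|\varphi\|_2^2\qquad(n\ge0).\tag{9}$$
On $E$, recursion (1) gives
$$X_n(\varphi)=D_n(\varphi)+\langle\theta_n-\theta^*,\varphi\rangle+\langle\theta^*-\theta_0,\varphi\rangle\qquad(\varphi\in\mathcal H).\tag{10}$$
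The last term is deterministic. To cancel it, take an independent copy of the whole run, denoted by primes. The event $F=E\cap E'$ has positive probability.

Fix a nonzero smooth function $\zeta:\mathbb R\to[0,1]$ supported in $(0,1)$. Divide each copy of $[0,1]$ into $m$ equal intervals $J$, and let $\varphi_J$ be $\zeta$ rescaled to $J$. Put
$$Q_m(\nu)=\sum_J\nu(\varphi_J)^2.$$
By (9),
$$\mathbb EQ_m(X-X_n)\le Cv_n\quad\text{uniformly in }m.\tag{11}$$
For a density $w\in\mathcal L_1$, we have $Q_m(w)\le\|w\|_1\max_J\int_J|w|\to0$.

We first show that
$$Q_m(X-X')\to0\quad\text{in probability on }F,\text{ along a sequence }m\to\infty.\tag{12}$$

**Universal kernels.** Lemmas 7–9 and Cauchy-Schwarz give
$$\sum\eta_i\|b_i\|_1\lessapprox k^{-2}+S\sqrt r\lessapprox k^{1-3\alpha/2}.$$
Since $\alpha>2/3$, the sequence $D_n$ converges in $\mathcal L_1$ on $E$, say to $D$. By (10), $(X-X')(\varphi)=(D-D')(\varphi)$ almost surely on $F$, for each $\varphi\in\mathcal H$. Both sides are continuous in probability under uniform convergence of $\varphi$, the left side by (9). Universality extends the identity to every $\varphi_J$. This proves (12).

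**Sobolev kernels.** By Lemma 10, $\sup_n\|x_n\|_\infty<\infty$ on $E$. The $\mathcal L_2$ bound in Lemma 7(2), with Lemmas 8 and 9, gives $\sum\eta_i\|b_i\|_2\lessapprox k^{1-3\alpha/2}$. Summing over blocks and using $\alpha<2/3$,
$$Q_m(D_k)\le\|D_k\|_2^2/m\lessapprox k^{2-3\alpha}/m.$$
The inclusion $W^s\subseteq\mathcal H$ is bounded by the closed graph theorem. Consequently,
$$\Big\|\sum_Jc_J\varphi_J\Big\|^2\le Cm^{2s-1}\sum_Jc_J^2.$$
Indeed, the corresponding Sobolev bound follows from disjoint supports at integer orders, and from interpolation at other orders. By duality and Lemma 10,
$$\sum_J\langle\theta_k-\theta^*,\varphi_J\rangle^2\lessapprox m^{2s-1}k^{1-2\alpha}.$$
Choose $m=\lceil k^{(1-\alpha)/(2s)}\rceil$. On $F$, identity (10) gives
$$Q_m(X_k-X_k')\lessapprox k^{2-3\alpha-(1-\alpha)/(2s)}.$$
The exponent is negative because $\alpha>(4s-1)/(6s-1)$. Together with (11), this proves (12).

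**The atoms contradict (12).** Each $\xi_i$ is a finite positive sum of point masses minus an absolutely continuous measure. The locations of its atoms depend only on sample $i$. They are event times in the Poisson model, and lags between events in the Hawkes model. A sample has an atom with positive probability. The expected number of atoms in a null set $A$ is $\mathbb E\int[\mathbf 1_A]_t\lambda^*dt=0$.

Let $I$ be the first sample with an atom, and let $\tau$ be its smallest atom location, in lexicographic order. Then $I<\infty$ almost surely, and $\tau$ has an absolutely continuous law. Put $a=\tilde\eta_I\xi_I(\{\tau\})$, which is positive on $E$.

On $\{I\le n\}$, we have $X_n(\{\tau\})\ge a$. By independence, $X_n'(\{\tau\})=0$ almost surely. As $m\to\infty$, distinct atoms fall into distinct intervals, and $Q_m$ of the absolutely continuous part tends to zero. Thus, on $\{I\le n\}$,
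$$Q_m(X_n-X_n')\ge a^2\sum_J\varphi_J(\tau)^2-o(1).$$
The periodic functions $\sum_J\varphi_J^2$ take values in $[0,1]$ and converge weak-* in $\mathcal L_\infty$ to $\int\zeta^2$. Since the law of $\tau$ is absolutely continuous,
$$\Big(\int\zeta^2\Big)\mathbb E\big[\mathbf 1_{F\cap\{I\le n\}}\min\{a^2,1\}\big]\le\liminf_m\mathbb E\big[\mathbf 1_F\min\{Q_m(X_n-X_n'),1\}\big]\le Cv_n.$$
The last inequality uses (11) and (12). As $n\to\infty$, the left side increases to a positive number and the right side tends to zero. This is a contradiction. ∎

## E A Last-Iterate Upper Bound

From now on the model is Poisson, $h=\exp$, and $k$ ranges over all positive integers. The function $R$ is convex on $\theta_0+\mathcal H$, with gradient $K(e^\theta-x^*)$. The noise is $\xi_i=N_i-x^*dt$.

The next proof compares the last iterate with recent ones, following Shamir and Zhang [2013] and Jain et al. [2019]. See Harvey et al. [2019] for high-probability bounds with Lipschitz objectives. Write $S_k=\sum_{i\le k}\eta_i$ and $V_k=\sum_{i\le k}\eta_i^2$.

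**Lemma 11.** *Fix $\alpha\in(0,1)$, $\delta>0$, and deterministic $u_k\in\theta_0+\mathcal H$. Let $\eta_k=\eta_1k^{-\alpha}$ with $\eta_1$ sufficiently small. With probability at least $1-\delta$, for all $k$,*
$$R_k\le2\min_{k/2\le i\le k}R_i+C\eta_k\log^4(2k),\tag{13}$$
$$\|\theta_k-u_k\|^2+S_k\min_{k/2\le i\le k}R_i\le C\big(\|\theta_0-u_k\|^2+S_kR(u_k)+V_k\log^2(2k)\big).\tag{14}$$

*Proof.* Constants in this proof do not depend on $k$ or $\eta_1$. Choose $C_\alpha\ge1$ such that $S_{k+1}\le C_\alpha\sum_{k/2\le i\le k}\eta_{i+1}$ for all $k$. Set
$$\bar R=4C_\alpha R_0+1,\qquad\Gamma=1+e\sup\Big\{\int e^\theta:R(\theta)\le\bar R\Big\},\qquad\ell_k=C_\delta\log(2k).$$
The supremum is finite by Lemma 7(1).

**The good event.** Consider triples $(j,k,u)$ with either $0\le j\le k$ and $u=\theta_j$, or $j=0$ and $u=u_k$. For each triple, put
$$S=S_{k+1}-S_j,\quad V=V_{k+1}-V_j,\quad\ell=\ell_{k+1},\quad d_i=\theta_i-u,$$
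$$\rho^2=2\|d_j\|^2+4SR(u)+(2\Gamma^2+4)\ell^2V.$$
The radius $\rho$ is $\mathcal F_j$-measurable. For $\|\varphi\|_\infty\le1$, the Poisson exponential formula gives $\mathbb Ee^{\xi(\varphi)}\le\exp(\|x^*\|_1\|\varphi\|_\infty^2)$. Apply it conditionally to $\varphi=\eta_id_{i-1}\mathbf 1\{\|d_{i-1}\|\le\rho\}/(\rho\sqrt V)$. The maximal inequality shows that
$$\max_{j<n\le k+1}\sum_{i=j+1}^n\eta_i\xi_i(d_{i-1})\mathbf 1\{\|d_{i-1}\|\le\rho\}\le\ell\rho\sqrt V\tag{15}$$
fails with probability at most $\exp(\|x^*\|_1-\ell)$.

There are $k+2$ triples for each $k$. For large $C_\delta$, with probability at least $1-\delta$, all inequalities (15) hold and $N_i([0,1])\le\ell_i$ for every $i$. We work on this event.

**One window.** We prove $R_k\le\bar R$ by induction, along with the lemma. Assume $R_i\le\bar R$ for $i<k$. For small $\eta_1$, we have $\|\theta_k-\theta_{k-1}\|_\infty\le\eta_k\Gamma\ell_k\le1$. Hence $\int x_k\le e\int x_{k-1}$, and $\|g_i\|\le\Gamma\ell$ for all $i\le k+1$.

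For each triple and $j<n\le k+1$, convexity gives
$$\|d_n\|^2+2\sum_{i=j+1}^n\eta_i(R_{i-1}-R(u))\le\|d_j\|^2+\Gamma^2\ell^2V+2\sum_{i=j+1}^n\eta_i\xi_i(d_{i-1}).\tag{16}$$
Use (15) and $2\ell\rho\sqrt V\le\rho^2/2+2\ell^2V$. Induction on $n$ shows that all indicators in (15) equal one, and that
$$\|d_n\|^2+2\sum_{i=j+1}^n\eta_iR_{i-1}\le\rho^2.\tag{17}$$
Taking $j=0$ and $u=u_k$ proves (14). For $u=\theta_j$, (15) and (16) give
$$\sum_{i=j}^k\eta_{i+1}(R_i-R_j)\le C\ell^2V+C\ell\sqrt{SVR_j}.\tag{18}$$

**Nested windows.** Let $J_q$ consist of the last $2^q$ integers in $[k/2,k]$, or all of them if there are fewer. Let $m_q=\min_{i\in J_q}R_i$, and choose a minimizer $j$ over $J_{q+1}$.

If $j\in J_q$, then $m_q=m_{q+1}$. Otherwise, every term on the left of (18) is nonnegative, and their sum is at least $|J_q|\eta_{k+1}(m_q-m_{q+1})$. Also $S\le C|J_q|\eta_k$ and $V\le C|J_q|\eta_k^2$. In either case,
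$$m_q-m_{q+1}\le C\ell^2\eta_k+C\ell\sqrt{\eta_km_{q+1}}.$$
Hence $\sqrt{m_q}\le\sqrt{m_{q+1}}+C\ell\sqrt{\eta_k}$. Summing over $\mathcal O(\log(2k))$ values of $q$ proves (13).

Finally, (13) and (17), with $j=0$ and $u=\theta_0$, give
$$R_k\le4C_\alpha R_0+C\big(\ell^2V_{k+1}/S_{k+1}+\eta_k\ell^4\big).$$
The last term is $\mathcal O(\eta_1)$ uniformly in $k$. For small $\eta_1$, this closes the induction. ∎

## F Proof of Theorem 4

Let $\theta^*=\log x^*$ and $e_k=\theta_k-\theta^*$. Denote the norm of $\mathcal L_2(x^*dt)$ by $|\cdot|_*$. Work on the event of Lemma 11 with $u_k=\theta^*$. Since $\alpha>1/2$, that lemma gives
$$\|e_k\|\lessapprox1,\qquad R_k\lessapprox S_k^{-1}.$$

Hölder continuity of $K$ gives $|e_k(t)-e_k(t')|\le C\|e_k\||t-t'|^\sigma$ for some $\sigma>0$. Also $R_k\ge c\int\min\{e_k^2,1\}$. Integrating near a maximum of $|e_k|$ yields
$$R_k\ge c\min\{\|e_k\|_\infty,1\}^{2+1/\sigma}(1+\|e_k\|)^{-1/\sigma}.$$
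Thus $\|e_k\|_\infty\lessapprox S_k^{-\epsilon_0}$ for a fixed $\epsilon_0>0$. In particular, $R_k\asymp|e_k|_*^2$ for large $k$, and the remainder $q_k=\exp(e_k)-1-e_k$ satisfies
$$|q_k|_*\lessapprox S_k^{-\epsilon_0}|e_k|_*.\tag{19}$$

Let $Av=K(x^*v)$. This operator is positive and self-adjoint on $\mathcal L_2(x^*dt)$. Its eigenvalues are at most $\|x^*\|_\infty\kappa_n$, so $\operatorname{tr}A^\gamma<\infty$. On this space, $K\xi_i$ has covariance $A^2$. With $P_{i,k}=\prod_{j=i+1}^k(I-\eta_jA)$, recursion (1) becomes
$$e_k=P_{0,k}e_0+\sum_{i\le k}\eta_iP_{i,k}K\xi_i-\sum_{i\le k}\eta_iP_{i,k}Aq_{i-1}.\tag{20}$$
For $\eta_1\|A\|_{\rm op}\le1$, the spectral theorem gives
$$\|P_{i,k}A\|_{\rm op}\le\frac C{1+S_k-S_i},\qquad\operatorname{tr}(P_{i,k}^2A^2)\le\frac C{(1+S_k-S_i)^{2-\gamma}}.$$

Put $\vartheta^*=1-\gamma/2$, so that $\eta_k\asymp S_k^{-2\vartheta^*}$. The first term in (20) is $\mathcal O(1/S_k)$, because $e_0=-A(\varphi/x^*)$. Splitting at $i=k/2$, the second term has mean square at most
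$$C\sum_{i\le k}\frac{\eta_i^2}{(1+S_k-S_i)^{2-\gamma}}\le C\big(S_k^{-(2-\gamma)}+\eta_k\big).$$
Its norm is therefore almost surely $\lessapprox S_k^{-\vartheta^*}$ along powers of two.

Suppose $|e_k|_*\lessapprox S_k^{-\vartheta}$ along all integers, as we know for $\vartheta=1/2$. Let $\vartheta'=\min\{\vartheta+\epsilon_0,\vartheta^*\}<1$. By (19), the norm of the third term in (20) is
$$\lessapprox\sum_{i\le k}\frac{\eta_iS_i^{-\vartheta'}}{1+S_k-S_i}\lessapprox S_k^{-\vartheta'}.$$
Hence $|e_k|_*\lessapprox S_k^{-\vartheta'}$ along powers of two. Every interval $[k/2,k]$ contains a power of two, so (13) extends the bound to all $k$. After finitely many repetitions we reach $\vartheta^*$, which gives $R_k\lessapprox k^{-\alpha}$. ∎

## G Proof of Theorem 5

If $\beta>1/2$, there are $u_k\to0$ in $\mathcal H$ with $R(\theta_0+u_k)\to0$. Then $x^*=e^{\theta_0}$, contrary to the hypothesis. Hence $\beta\le1/2$.

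For $0<\alpha<\beta$, choose $u_k\in\theta_0+\mathcal H$ with $R(u_k)+\|u_k-\theta_0\|/\sqrt k=\mathcal O(k^{-\alpha})$. Since $S_k\asymp k^{1-\alpha}$ and $V_k\asymp k^{1-2\alpha}$, Lemma 11 gives the stated upper bound. Thus $\alpha^*\ge\beta$.

Conversely, suppose a step rule attains $\alpha$ pathwise. By Theorem 2, $\alpha\le1/2$. On a dyadic block, let $Z_i=\|\theta_i-\theta_k\|^2$, stopped at the first $i\ge k$ with $R_i>1$. Convexity gives
$$\mathbb E_{i-1}Z_i\le Z_{i-1}+2\eta_iR_k+C\eta_i^2.$$
On $E$, stopping does not occur for large $k$. Lemmas 8 and 9 give $\|\theta_{2k}-\theta_k\|\lessapprox k^{1/2-\alpha}$, and summing gives $\|\theta_k-\theta_0\|\lessapprox k^{1/2-\alpha}$.

Take $u=\theta_k-\theta_0$ on one such path. Then $\mathcal A(k)\lessapprox k^{-\alpha}$ along powers of two, and monotonicity extends this to all $k$. Therefore $\alpha\le\beta$. ∎

## H Proof of Corollary 6

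We use standard facts about Sobolev spaces on an interval [Edmunds and Triebel, 1996]. The space $W^s$ embeds in $C^\sigma$ for noninteger $\sigma\in(0,s-1/2)$, and its embedding in $\mathcal L_2$ has singular values of order $n^{-s}$. Hence $K_s$ is Hölder continuous, with eigenvalues of order $n^{-2s}$. The space of $1+\min\{t,t'\}$ is $W^1$. The Gaussian kernel is universal [Steinwart, 2001], and its space embeds in every $W^s$. The space of the last kernel in the table contains every $W^s$ with $s>1/2$.

**Positive targets.** Theorem 3 gives all the upper bounds on $\alpha^*$. Theorem 4 matches them in the first three rows, with $\gamma\downarrow1/(2s)$ or $\gamma\downarrow0$. For the last row, apply Lemma 11 with $u_k=\log x^*$ and $\alpha=1/2$.

**A double zero.** By Theorem 5 it suffices to compute $\beta$. First let $\mathcal H=W^s$, and take $u(t)=\log((t-a)^2+\epsilon^2)$ with $\epsilon\le1$. Since $\mathrm{kl}(y,z)\le(y-z)^2/z$, we have $R(u)\le\pi\epsilon^3$.

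The Fourier transform of $\log\frac{t^2+\epsilon^2}{t^2+1}$ is $2\pi(e^{-|\omega|}-e^{-\epsilon|\omega|})/|\omega|$. It follows that $\|u\|\le C\epsilon^{1/2-s}$. Choosing $\epsilon=k^{-1/(5+2s)}$ gives $\beta\ge3/(5+2s)$.

Conversely, suppose $\mathcal H$ embeds in $C^\sigma$ for a noninteger $\sigma>0$. For $u\in\mathcal H$ and $0<\epsilon<1-a$,
$$R(u)\ge c\epsilon^3\int_0^1t^2\min\big\{1,(u(a+\epsilon t)-2\log\epsilon-2\log t)^2\big\}\,dt.$$
The function $t\mapsto u(a+\epsilon t)-2\log\epsilon$ is uniformly within $C\|u\|\epsilon^\sigma$ of a polynomial of degree less than $\sigma$. These polynomials form a finite-dimensional space, which is closed under convergence in measure and does not contain $2\log t$. The integral is therefore bounded below whenever $\|u\|\epsilon^\sigma$ is sufficiently small. Hence
$$\mathcal A(k)\ge c\min\{\epsilon^3,\epsilon^{-\sigma}/\sqrt k\}.$$
Choosing $\epsilon=k^{-1/(6+2\sigma)}$ gives $\beta\le3/(6+2\sigma)$.

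Letting $\sigma\uparrow s-1/2$ proves the Sobolev entries. Letting $\sigma\to\infty$ gives $\beta=0$ for the Gaussian kernel. For the last kernel, the bound $\beta\ge3/(5+2s)$ holds for every $s>1/2$, so $\beta=1/2$. ∎
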